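\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\Pp}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\oF}{\overline F}
\newcommand{\oG}{\overline G}
\newcommand{\oH}{\overline H}
\newcommand{\oPhi}{\overline\Phi}
\newcommand{\hk}{\widehat k}
\newcommand{\hS}{\widehat S}
\newcommand{\hV}{\widehat V}
\newcommand{\hI}{\widehat I}
\newcommand{\hu}{\widehat u}
\newcommand{\hth}{\widehat\theta}
\newcommand{\hsig}{\widehat\sigma}
\newcommand{\htau}{\widehat\tau}
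\newcommand{\hal}{\widehat\alpha}

\title{What the Smallest $p$-Value Selects: Order Estimation and Support
Recovery with Upper $L$-Statistic Change-Point Scans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An upper $L$-statistic scan adds the $k$ largest squared CUSUM coordinates and
maximizes over the split. Adaptive procedures keep the order $\hk$ with the
smallest $p$-value. This paper determines what $\hk$ estimates when all orders
$1\le k\le p$ compete, for Gaussian errors with known scales and a bounded
correlation spectrum. Up to a logarithmic error, the rule maximizes a
two-parameter likelihood, and it acts as a false discovery procedure whose
level is set by the data. Suppose that $s$ coordinates change, with total
squared standardized size $D$. For weak changes we find the exponent of $\hk$,
which can lie on either side of that of $s$. At and above the boundary of
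support recovery, the rule thresholds the squared CUSUMs near
$\log(p^2D/s^3)$. At the boundary it attains the sharp multiple-testing risk
without tuning, unless the largest changes mask the others. For strong sparse
changes, $\hk=s$ with probability tending to one if and only if
$s^3=o(D\log p)$. At this transition, for independent coordinates, $\hk-s$ is
asymptotically Poisson with mean $\{s^3/(\pi D\log p)\}^{1/2}$.
\end{abstract}

\noindent\textbf{Keywords:} change point; false discovery proportion;
$L$-statistic; minimum $p$-value; Poisson limit; support recovery.

\section{Introduction}

When the mean of a long vector of sensor readings or genomic measurements
shifts, the analyst wants to know when this happened, how many variables moved,
and which ones. For observations $X_1,\ldots,X_n\in\mathbb R^p$ with a single
mean change, we ask whether a rule that is commonly used for the first question
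also answers the other two.

Most high-dimensional change-point tests aggregate coordinatewise CUSUM
statistics. \citet{jirak} took their maximum, whereas \citet{cho} and
\citet{eh} ranked the coordinates and searched over the number retained.
Minimax rates and sharp phase transitions for detection were obtained by
\citet{lgs} and \citet{xg}. Changed coordinates are usually identified by a
separate multiple-testing step with a prescribed level \citep{jirak,peng}.

Upper $L$-statistics make the number $k$ of retained coordinates an explicit
parameter. They were studied for mean testing by \citet{mfw} and for
change-point scans by \citet{yzf}. Following \citet{lzzl}, the latter authors
keep the order $\hk$ with the smallest $p$-value in a finite library, and they
prove that the corresponding location estimate is consistent. Their simulations
suggest that the most powerful order tracks the sparsity. However, $\hk$ itself
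is not analyzed, and in their application the changed variables are found by
separate Welch tests and the procedure of \citet{bh}.

Similar rules occur in the combination of $p$-values. The adaptive rank
truncated product of \citet{yu} minimizes the $p$-value over the truncation
rank. The adaptively weighted Fisher method of \citet{lt} minimizes a nominal
chi-squared tail that ignores the ranking. \citet{fthtp} and \citet{fct} proved
that the subset chosen by this second method is consistent when the number of
$p$-values is fixed. We know of no analysis, in growing dimension, of the subset
chosen by the exact $p$-value.

Multiple testing supplies the benchmarks. A sparse normal mean with $s$ nonzero
entries can be detected well before its support can be found \citep{dj04}.
\citet{acr} showed that, when the entries exceed $\sqrt{2\log(p/s)}+b$ in
magnitude, the minimax sum of the false discovery and false negative rates is
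$\oPhi(b)+o(1)$. This value is attained by an empirical Bayes rule and by the
Benjamini--Hochberg procedure with a suitably vanishing level.

Against this background, we let all $p$ orders compete and study $\hk$ and the
$\hk$ leading coordinates. Null limit laws do not help, because under a change
the competing $p$-values are exponentially small. One has to compare remote
tails of different orders, in one case with relative error $o(1)$.

The paper has four main results. First, the minimum-$p$ rule nearly maximizes a
likelihood indexed by a threshold and a tilt, which gives a finite-sample
approximation to its false discovery proportion. Second, we find the exponent
of $\hk$ throughout the detectable part of the sparse phase diagram. Third, at
the recovery boundary the rule attains the risk $\oPhi(b)$, under a bound on
the total signal that cannot be removed. Fourth, for strong changes we give a
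necessary and sufficient condition for $\hk=s$ and a Poisson limit at the
transition. For jumps of fixed size at an interior location, the condition is
$s=o(\sqrt{n\log p})$.

Section~\ref{sec:rule} defines the rule and gives its likelihood
representation. Section~\ref{sec:regimes} treats weak, critical, and strong
changes, and Section~\ref{sec:conclusion} discusses limitations. The proofs are
in the appendix.

\section{The minimum-$p$ order}\label{sec:rule}

\subsection{Problem formulation and selection rule}

Let $X_i=\mu+\delta\mathbf 1(i>\tau)+\varepsilon_i$ for $i\le n$, with
independent $\varepsilon_i\sim N_p(0,R)$ and $R_{jj}=1$. Put
\[
 S=\{j:\delta_j\ne0\},\quad s=|S|,\quad
 d=\sqrt{\tau(n-\tau)/n}\,\delta,\quad D=\|d\|_2^2,\quad \ell=\log(np).
\]
The standardized CUSUM vector at split $r$ is
\[
 T(r)=\sqrt{r(n-r)/n}\,(\overline X_{r+1:n}-\overline X_{1:r})=U(r)+c_rd.
\]
Here $U$ is centered Gaussian, $\operatorname{Cov}\{U(r),U(r')\}=\kappa(r,r')R$,
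and
\[
 \kappa(r,r')=\exp\Bigl\{-\tfrac12\Bigl|\log\frac r{n-r}
 -\log\frac{r'}{n-r'}\Bigr|\Bigr\},\qquad c_r=\kappa(r,\tau).
\]
Write $x_j(r)=T_j(r)^2$, and let $\cV_k(x)$ be the sum of the $k$ largest
entries of $x$. For a set of splits $\cJ\subseteq\{1,\ldots,n-1\}$, define
\[
 L_k=\max_{r\in\cJ}\cV_k\{x(r)\},\qquad 1\le k\le p.
\]
With trimmed $\cJ$, this is the statistic $L_{k,1/2}$ of \citet{yzf} with known
scales. The choice $\cJ=\{\tau\}$ gives the Gaussian sequence model, to which
all our results also apply.

Let $\oG_k(y)=\Pp(L_k\ge y)$ under the independent Gaussian reference
$\delta=0$, $R=I_p$. The reference $p$-values and the selected order are
\[
 P_k=\oG_k(L_k),\qquad \hk\in\operatorname*{arg\,min}_{1\le k\le p}P_k.
\]
Let $\htau$ be a split attaining $L_{\hk}$, and let $\hS$ index the $\hk$
largest entries of $x(\htau)$. Ties may be broken in any way. The number of
false selections is $\hV=|\hS\setminus S|$.

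\subsection{Assumptions and likelihood representation}

\begin{assumption}[Bounded spectrum and polynomial signal]\label{ass}
We have $n,p\ge2$ and $\tau\in\cJ$. For constants $C_R$ and $C_D$,
$\lambda_{\max}(R)\le C_R$ and $D\le(np)^{C_D}$.
\end{assumption}

This assumption is in force throughout. The bound on $D$ holds, for instance,
when $\|\delta\|_\infty^2\le n$. Positive constants $c,C$ depend only on the
constants in the hypotheses. Limits are taken as $p\to\infty$, and all other
parameters may vary with $p$.

Let $Z\sim N(0,1)$, let $\nu_0$ be the law of $Z^2$, and put
$\Psi(u)=\Pp(Z^2>u)$. For $0\le\theta<1/2$ and $u\ge0$, define
\[
 \Lambda(\theta,u)=\log\E e^{\theta(Z^2-u)_+},\qquad
 \nu_{\theta,u}(dx)=e^{\theta(x-u)_+-\Lambda(\theta,u)}\nu_0(dx),\qquad
 \sigma^2=\frac1{1-2\theta}.
\]
The law $\nu_{\theta,u}$ has the shape of $\chi_1^2$ below $u$ and of
$\sigma^2\chi_1^2$ above $u$. Its maximized log-likelihood ratio against
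$\nu_0$, and the associated rate function, are
\begin{align*}
 \cL&=\max_{r\in\cJ}\sup_{\theta,u}
 \Bigl\{\theta\sum_{j=1}^p(x_j(r)-u)_+-p\Lambda(\theta,u)\Bigr\},\\
 I_k(y)&=\sup_{\theta,u}\{\theta(y-ku)-p\Lambda(\theta,u)\}.
\end{align*}
Put $\hI=I_{\hk}(L_{\hk})$.

\begin{theorem}[Likelihood representation]\label{thm:dual}
For every $k\le p$ and $y\ge0$,
\[
 \frac{c\,e^{-I_k(y)}}{p(p+y)}\le\oG_k(y)\le ne^{-I_k(y)},
 \qquad\text{and}\qquad \max_{k\le p}I_k(L_k)=\cL.
\]
With probability at least $1-(np)^{-1}$,
\begin{equation}\label{eq:near}
 |\log P_{\hk}+\cL|\le C\ell,\qquad \cL-C\ell\le\hI\le\cL.
\end{equation}
\end{theorem}

Top-$k$ sums and soft thresholds are linked by the variational formula of
\citet{ru}, which \citet{yzf} also use. Soft-thresholded combinations were
advocated for testing by \citet{ztlw}. Theorem~\ref{thm:dual} shows that
minimizing the $p$-value over $k$ amounts to choosing the threshold by maximum
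likelihood.

\subsection{The self-selected false discovery level}

When $\hI>0$, let $(\hth,\hu)$ attain the supremum defining $\hI$, and put
\[
 \hal=\frac{p\Psi(\hu)}{\hk},\qquad \widehat e=\frac{L_{\hk}}{\hk}-\hu.
\]
These quantities are computed from $\hk/p$ and $L_{\hk}/\hk$ alone. The
relation $\Psi(\hu)=\hal\hk/p$ is the Benjamini--Hochberg equation at level
$\hal$, and $\widehat e$ is the mean excess of the selected coordinates.

\begin{theorem}[False discovery proportion]\label{thm:fdp}
With probability at least $1-(np)^{-1}$, if $\hI>0$, then
\[
 \Bigl|\frac{\hV}{\hk}-\Bigl(1-\frac sp\Bigr)\hal\Bigr|
 \le C\Bigl(\frac{\ell}{\hk\wedge\hI}\Bigr)^{1/3},
 \qquad
 \frac1{\widehat e}\le\hal\le
 \min\Bigl\{1,\frac{\sqrt{2/\widehat e}}{1-\hk/p}\Bigr\}.
\]
\end{theorem}

No sparsity or minimum signal is assumed. The approximation is informative
once $\hk$ and $-\log P_{\hk}$ are both large compared with $\ell$. Stronger
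discoveries make the rule lower its own level.

\section{Selection under weak, critical, and strong changes}\label{sec:regimes}

\subsection{Weak changes}

Let $\rho_0(\beta)=(\beta-1/2)_+$ for $\beta\le3/4$ and
$\rho_0(\beta)=(1-\sqrt{1-\beta})^2$ for $\beta>3/4$. This is the detection
boundary for sparse normal means \citep{dj04}.

\begin{theorem}[Exponent of the selected order]\label{thm:weak}
Fix $\beta\in(0,1)$ and $\rho>\rho_0(\beta)$. Suppose that $\log n=O(\log p)$,
$s=\lfloor p^{1-\beta}\rfloor$, and $d_j^2=2\rho\log p$ for $j\in S$. Then
\[
 \frac{\log\hk}{\log p}\xrightarrow{\Pp}1-a_*,\qquad
 a_*=\begin{cases}
 4\rho,&\rho\le\beta/3,\\
 (\beta+\rho)^2/(4\rho),&\beta/3\le\rho\le\beta,\\
 \beta,&\rho\ge\beta.
 \end{cases}
\]
\end{theorem}

Thus $\hk$ exceeds $s$ by a power of $p$ when $\rho<\beta/4$, and it falls
short by a power of $p$ when $\beta/4<\rho<\beta$. The first two exponents are
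those found by \citet{dj09} for higher criticism thresholding.

\subsection{Changes at the recovery boundary}

The next two theorems are governed by the same threshold,
\begin{equation}\label{eq:ustar}
 u_*=\log\frac{p^2D}{s^3}=2\log\frac ps+\log\frac Ds,\qquad t_*=\sqrt{u_*}.
\end{equation}

\begin{theorem}[Selection at the boundary]\label{thm:critical}
Suppose that $s/\ell\to\infty$, $u_*\to\infty$, $su_*^2/p\to0$, and
$\min_{j\in S}|d_j|\ge t_*-b_0$ for a constant $b_0\ge0$. Then
\[
 \hV=o_{\Pp}(s),\qquad
 |\hS\cap S|=\sum_{j\in S}\Phi(|d_j|-t_*)+o_{\Pp}(s).
\]
\end{theorem}

\begin{corollary}[Sharp risk and masking]\label{cor:risk}
Suppose that $s/\ell\to\infty$ and $s/p\to0$. Put $t_s=\sqrt{2\log(p/s)}$ and
$\mathfrak R=\E(\hV/\hk)+\E|S\setminus\hS|/s$, and fix $b\in\mathbb R$.
\begin{enumerate}
\item[(i)] If $\min_{j\in S}|d_j|\ge t_s+b$ and $\log(D/s)=o(t_s)$, then
$\mathfrak R\le\oPhi(b)+o(1)$.
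\item[(ii)] If $|d_j|=t_s+b$ for all but one $j\in S$, and
$\log(D/s)/(2t_s)\to h\in[0,\infty)$, then $\mathfrak R\to\oPhi(b-h)$.
\end{enumerate}
\end{corollary}

The value in (i) is the minimax risk of \citet[Theorem~1]{acr} for the sequence
model. It is reached here with $\tau$ and $s$ unknown and with no level to
choose. Their parameter class places no bound on $D$. Part (ii) shows that the
minimum-$p$ rule needs one, because a single very large jump raises the
threshold for all other coordinates.

\subsection{Strong changes}

Put $S_*=\{j:x_j(\tau)>u_*\}$ and
$\lambda_*=p\Psi(u_*)$. When $u_*\to\infty$, we have
$\lambda_*^2\sim2s^3/(\pi Du_*)$.

\begin{theorem}[Exact recovery and Poisson limit]\label{thm:strong}
Suppose that $s\ge1$, $s\ell/p\to0$, $\min_{j\in S}d_j^2/\ell\to\infty$, and
$D/(s\ell^2)\to\infty$. Then $\Pp(S\subseteq\hS)\to1$ and
$|\hS\triangle S_*|=o_{\Pp}(\lambda_*)$. Moreover,
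\[
 \Pp(\hk=s)\to1\iff\Pp(\hS=S)\to1\iff s^3=o(D\log p).
\]
If $s^3/(\pi D\log p)\to\lambda^2$ with $0<\lambda<\infty$, and $R=I_p$, then
\[
 \hk-s\Rightarrow\operatorname{Poisson}(\lambda).
\]
If $s^3/(D\log p)\to\infty$, then $(\hk-s)/\lambda_*\to1$ in probability.
\end{theorem}

For bounded $s$ the theorem gives $\hk=s$ with probability tending to one,
which supports the reading of $k$ as a sparsity parameter in \citet{yzf}. For
growing $s$ this can fail, although the hypotheses separate changed from
unchanged coordinates completely. For example, take $R=I_p$, jumps of a fixed
size $\delta_0$, and $\tau/n\to t\in(0,1)$. If $s/\sqrt{n\log p}\to a$, then,
under the hypotheses of the theorem,
\[
 \Pp(\hS=S)\longrightarrow
 \exp\Bigl\{-\frac{a}{\delta_0\sqrt{\pi t(1-t)}}\Bigr\}.
\]

\section{Conclusion}\label{sec:conclusion}

The order with the smallest $p$-value counts, approximately, the exceedances of
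a likelihood threshold. For weak changes this count need not be near the
sparsity. Once the changed coordinates are individually visible, the threshold
is \eqref{eq:ustar}, which explains the sharp risk, the masking effect, and the
condition $s^3=o(D\log p)$. The proofs of Theorems~\ref{thm:fdp},
\ref{thm:weak}, and \ref{thm:critical} use the definition of $\hk$ only through
$\hI\ge\cL-C\ell$. They therefore also cover the rule that maximizes
$I_k(L_k)$, which needs no simulation of remote tails.

Two questions remain open. We have assumed Gaussian errors with known scales,
and a studentized reference has different remote tails, so it may select
differently. Also, Theorem~\ref{thm:strong} does not settle exact recovery when
$D/s$ lies between $\ell$ and $\ell^2$.

\appendix
\section*{Appendix}

Section~\ref{app:tools} states the Gaussian inequalities that we quote.
Section~\ref{app:tilt} bounds the tail at one split, and
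Section~\ref{app:event} derives the inequality that controls the selected
parameters. Section~\ref{app:ratio} compares consecutive orders and removes the
effect of the scan. The theorems are proved in Section~\ref{app:main}.

\section{Proofs}

Write $\oF_k(y)=\Pp\{\cV_k(Z_1^2,\ldots,Z_p^2)\ge y\}$ for independent standard
normal $Z_j$, and $\hsig^2=(1-2\hth)^{-1}$. For $x\in[0,\infty)^p$,
\begin{equation}\label{eq:var}
 \cV_k(x)-ku\le\sum_j(x_j-u)_+,
\end{equation}
with equality when exactly $k$ entries exceed $u$. It follows that
\begin{equation}\label{eq:dual}
 \max_{1\le k\le p}I_k\{\cV_k(x)\}
 =\sup_{\theta,u}\Bigl\{\theta\sum_j(x_j-u)_+-p\Lambda(\theta,u)\Bigr\}.
\end{equation}
Indeed, both sides are nonnegative, and a threshold that no entry exceeds gives
a nonpositive value on the right.

\subsection{Gaussian inequalities}\label{app:tools}

\begin{enumerate}
\item[(G1)] If $Y\sim N_p(0,R)$, $R_{jj}=1$, and $\lambda_{\max}(R)\le C_R$,
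then $\E\prod_jf_j(Y_j)\le\prod_j\{\E f_j(Z)^{C_R}\}^{1/C_R}$ for nonnegative
$f_j$ \citep[Theorem~1]{cdp}. Thus a Chernoff bound for $\sum_jg_j(Y_j)$ that
holds under independence remains valid when raised to the power $1/C_R$. For
$g_j(Z)$ with exponential moments, a second-order expansion gives
$\operatorname{Var}\sum_jg_j(Y_j)\le C_R\sum_j\operatorname{Var}g_j(Z)$.
\item[(G2)] If $g$ is a $1$-Lipschitz function of a standard Gaussian vector
and $\Pp(g\ge z)=\oPhi(a)$, then $\Pp(g\ge z+h)\le\oPhi(a+h)$ for $h\ge0$
\citep{borell75}.
\item[(G3)] Let $Y$ and $\xi$ be stationary Ornstein--Uhlenbeck processes in
$\mathbb R^p$ and $\mathbb R$, with standard normal marginals and the same time
correlation. If $\Pp(Y_0\in A)=\Phi(a)$, then, for finitely many times $t_i$,
$\Pp(Y_{t_i}\in A\ \forall i)\le\Pp(\xi_{t_i}<a\ \forall i)$
\citep{borell85,neeman}.
\item[(G4)] For a locally Lipschitz function $g$ of a standard Gaussian vector
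and $m\ge2$, $\|g-\E g\|_m\le C\sqrt m\,\|\,|\nabla g|\,\|_m$ \citep{pisier}.
\end{enumerate}

\subsection{The tilted family and the tail at one split}\label{app:tilt}

\begin{lemma}\label{lem:family}
Put $M=\int_u^\infty e^{\theta(x-u)}\nu_0(dx)$. Let $W$ have the law of
$(X-u)/\sigma^2$ given $X>u$, where $X\sim\nu_{\theta,u}$.
\begin{enumerate}
\item[(i)] $\sigma\Psi(u)\le M\le\min\{\sigma^2\Psi(u),\sigma e^{-u/2}\}$ and
$0\le\Lambda(\theta,u)\le M$.
\item[(ii)] $W$ lies stochastically between $\chi_1^2$ and $\chi_2^2$, and its
density at $w>0$ is at least $\Psi(w)/2$. In particular, $1\le\E W\le2$,
$\Pp(W\le1)\ge c$, and $\Pp(W\ge2)\ge c$.
\item[(iii)] If $I_k(y)>0$, the supremum is attained. Every maximizer has
$\theta>0$ and
\begin{equation}\label{eq:saddle}
 \frac kp=\nu_{\theta,u}(u,\infty)=\frac M{1-\Psi(u)+M},\qquad
 y-ku=k\sigma^2\E W.
\end{equation}
\end{enumerate}
\end{lemma}

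\begin{proof}
The substitution $x=u+\sigma^2w$ gives
\[
 M=\frac{e^{-u/2}}{\sqrt{2\pi}}\int_0^\infty
 \frac{\sigma^2e^{-w/2}}{\sqrt{u+\sigma^2w}}\,dw.
\]
Part (i) follows from $\max(u+w,\sigma^2w)\le u+\sigma^2w\le\sigma^2(u+w)$ and
$e^\Lambda=1-\Psi(u)+M$.

The density $g$ of $W$ is proportional to $(u/\sigma^2+w)^{-1/2}e^{-w/2}$. Its
ratio to the $\chi_1^2$ density is nondecreasing, and its ratio to the
$\chi_2^2$ density is decreasing. This gives the stochastic order. Since
$g(w+h)\le g(w)e^{-h/2}$, we also have $\Psi(w)\le\Pp(W>w)\le2g(w)$.

In (iii), a positive value requires $\theta>0$ and $u<y/k$. On this range
$\Lambda\ge\log\{\sigma\Psi(y/k)\}\to\infty$ as $\theta\uparrow1/2$, so a
maximizer exists. The derivative of the objective in $u$ is
$\theta\{p\nu_{\theta,u}(u,\infty)-k\}$. At $u=0$ it equals $\theta(p-k)$, so a
maximizer with $u=0$ forces $k=p$. Hence this derivative vanishes in every
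case. The derivative in $\theta$ gives the second equation.
\end{proof}

The next lemma uses Cram\'er's change of measure.

\begin{lemma}\label{lem:tail}
For $y\ge0$, $c\,e^{-I_k(y)}/\{p(p+y)\}\le\oF_k(y)\le e^{-I_k(y)}$.
\end{lemma}

\begin{proof}
The upper bound is the Chernoff bound applied to \eqref{eq:var}. For the lower
bound, first suppose $I_k(y)>0$ and take a maximizer $(\theta,u)$. Consider the
event that exactly $k$ entries exceed $u$ and $\cV_k\in[y,y+1]$. On this event
$d\nu_0^{\otimes p}/d\nu_{\theta,u}^{\otimes p}\ge e^{-I_k(y)-1/2}$. Under
$\nu_{\theta,u}^{\otimes p}$, the number of exceedances is
$\operatorname{Bin}(p,k/p)$ and equals its mode $k$ with probability at least
$1/(p+1)$. By \eqref{eq:saddle}, with independent copies $W_i$ of $W$,
\begin{equation}\label{eq:local}
 \oF_k(y)\ge\frac{e^{-I_k(y)-1/2}}{p+1}\,
 \Pp\Bigl\{0\le\sum_{i\le k}W_i-k\E W\le\sigma^{-2}\Bigr\}.
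\end{equation}

Put $Q=k\E W-\sum_{i<k}W_i$. By Lemma~\ref{lem:family}(ii),
$\operatorname{Var}W\ge c$ and $\E W^3\le C$. For $A\ge2$ and $k\ge A^2$, the
Berry--Esseen theorem gives $\Pp(0\le Q\le A)\ge(cA-C)/\sqrt k$. Fix $A$ so that
$cA-C\ge1$. For $k<A^2$, the event $\{W_i\le1\ \forall i<k\}$ has probability at
least $c$ and implies $0\le Q\le2A^2$. Thus $\Pp(0\le Q\le2A^2)\ge c/\sqrt k$
for all $k$. The density of $W_k$ is bounded below on $(0,2A^2+1]$, so the
probability in \eqref{eq:local} is at least $c/(\sigma^2\sqrt k)$. This is at
least $c/y$, because $k\sigma^2\le y$.

The function $I_k$ is nondecreasing and $1/2$-Lipschitz. Taking $u=0$ shows
that it is positive for $y>p$. If $I_k(y)=0$, apply the bound just proved at
points decreasing to the largest zero of $I_k$, and use the monotonicity of
$\oF_k$.
\end{proof}

\subsection{Uniform bounds and the basic inequality}\label{app:event}

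Put $N_J(r,u)=\#\{j\in J:x_j(r)>u\}$.

\begin{lemma}\label{lem:event}
There is an event $\cE$ of probability at least $1-(np)^{-1}$ on which, for all
$j,r,\theta,u$ and $J\in\{S,S^c\}$,
\begin{gather}
 |U_j(r)|\le C\sqrt\ell,\quad |\langle d,U(r)\rangle|\le C\sqrt{D\ell},\quad
 |\langle d,U(r)-U(\tau)\rangle|\le C\sqrt{D\ell(1-c_r)},\label{eq:Ea}\\
 |N_J(r,u)-\E N_J(r,u)|\le C\bigl\{\sqrt{\ell\,\E N_J(r,u)}+\ell\bigr\},
 \label{eq:Eb}\\
 \theta\sum_{j=1}^p(U_j(r)^2-u)_+\le p\Lambda(\theta,u)+C\ell.\label{eq:Ec}
\end{gather}
\end{lemma}

\begin{proof}
Gaussian tails and a union bound give \eqref{eq:Ea}. Bernstein's inequality
and (G1) give \eqref{eq:Eb} for all $r$ at the at most $p$ thresholds where
$\E N_J(r,\cdot)$ is a positive integer. Monotonicity extends it to all $u$. By
\eqref{eq:var} and (G1), $\Pp[\cV_k\{U(r)^2\}\ge y]\le e^{-I_k(y)/C_R}$. Hence
$\Pp[I_k(\cV_k\{U(r)^2\})>z]\le e^{-z/C_R}$. A union bound over $(k,r)$ and
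\eqref{eq:dual} give \eqref{eq:Ec}.
\end{proof}

\begin{lemma}\label{lem:basic}
On $\cE\cap\{\hI>0\}$,
\[
 \hI+c\,\hth^2\hk\le\hth\sum_{j\in\hS\cap S}\{x_j(\htau)-\hu\}+C\ell.
\]
\end{lemma}

\begin{proof}
Write $(\theta,u)=(\hth,\hu)$. We have
$\hI=\theta\sum_{j\in\hS}\{x_j(\htau)-u\}-p\Lambda(\theta,u)$. By
\eqref{eq:Ec} at $\theta/2$, the indices outside $S$ contribute at most
$2p\Lambda(\theta/2,u)+C\ell$ to the first term. It remains to show that
$\Lambda(\theta,u)-2\Lambda(\theta/2,u)\ge c\theta^2\hk/p$.

Put $h^2=\int(\sqrt{d\nu_{\theta,u}}-\sqrt{d\nu_0})^2$. Restricting this
integral to $(u,\infty)$ and using \eqref{eq:saddle},
\[
 \Lambda(\theta,u)-2\Lambda(\theta/2,u)=-2\log(1-h^2/2)\ge h^2
 \ge\frac{\hk}p\,
 \E\bigl(1-e^{\{\Lambda(\theta,u)-\theta\sigma^2W\}/2}\bigr)^2.
\]
The exponent is either at least $\theta/4$ throughout $\{W\le1\}$ or at most
$-\theta/4$ throughout $\{W\ge2\}$. Both events have probability at least $c$,
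so the expectation is at least $c\theta^2$.
\end{proof}

When $D\ge s$, the choice $u=u_*$, $\sigma^2=D/s$ gives
$p\Lambda\le p\sigma e^{-u_*/2}=s$ by Lemma~\ref{lem:family}(i). Therefore
\begin{equation}\label{eq:test}
 \cL\ge\frac12\Bigl(1-\frac sD\Bigr)B-s,\qquad
 B=\max_{r\in\cJ}B_r,\quad B_r=\sum_{j\in S}(x_j(r)-u_*)_+.
\end{equation}

\subsection{Consecutive orders and removal of the scan}\label{app:ratio}

The asymptotic statements in this section hold along arbitrary sequences that
satisfy their hypotheses. They are therefore uniform over the ranges used
later.

\begin{lemma}\label{lem:sphere}
Let $\omega$ be uniform on the unit sphere of $\mathbb R^k$, and put
$m_k(a)=\Pp(\min_i|\omega_i|>a)$. There is an absolute constant $C_0$ such that
\begin{equation}\label{eq:hazard}
 -m_k'(a)\le C_0k^{3/2}m_k(a)\qquad\text{for }0\le a\sqrt k\le1/C_0.
\end{equation}
Moreover, $m_{k+1}(a)/m_k(a)\to1$ when $a\sqrt k\to0$.
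\end{lemma}

\begin{proof}
Let $\zeta$ be the absolute value of one coordinate in dimension $k+1$. Its
density $f$ is proportional to $(1-z^2)^{(k-2)/2}$, and
$c_1\le f/\sqrt{k+1}\le C_1$ on $[0,(k+1)^{-1/2}]$ for absolute constants
$c_1,C_1$. Conditioning on one coordinate gives
\begin{align*}
 m_{k+1}(a)&=\E\bigl[m_k(a/\sqrt{1-\zeta^2});\ \zeta>a\bigr],\\
 -m_{k+1}'(a)&=(k+1)f(a)\,m_k(a/\sqrt{1-a^2}).
\end{align*}

Take $C_0=4C_1/c_1$. Since $m_1=1$ on $[0,1)$, \eqref{eq:hazard} holds for
$k=1$. Assume it for $k$, and let $a\sqrt{k+1}\le1/C_0$. If
$\zeta\le(k+1)^{-1/2}$, then
\[
 \frac a{\sqrt{1-\zeta^2}}\le a\sqrt{1+1/k}
 \le\min\Bigl\{\frac1{C_0\sqrt k},\ a+\frac a{2k}\Bigr\}.
\]
Hence $m_k(a/\sqrt{1-\zeta^2})\ge e^{-1/2}m_k(a)\ge m_k(a)/2$. Also
$\Pp\{a<\zeta\le(k+1)^{-1/2}\}\ge c_1/2$. Thus $m_{k+1}(a)\ge c_1m_k(a)/4$,
whereas $-m_{k+1}'(a)\le C_1(k+1)^{3/2}m_k(a)$. This completes the induction.

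For the last assertion, note that $m_{k+1}\le m_k$, and put
$\epsilon=a\sqrt k$. The variables $\Gamma=k\{(1-\zeta^2)^{-1/2}-1\}$ are tight
uniformly in $k$, because $(1-\zeta^2)^{-1}$ is distributed as $1+Z^2/\chi_k^2$.
For small $\epsilon$, on $\{\Gamma\le\epsilon^{-1/2}\}$, \eqref{eq:hazard} gives
$m_k(a/\sqrt{1-\zeta^2})\ge e^{-C_0\sqrt\epsilon}m_k(a)$. Finally,
$\Pp(\zeta\le a)\le C\epsilon$.
\end{proof}

\begin{lemma}\label{lem:ratio}
Suppose that $1\le k\le p/4$, $0\le x=O(\ell)$, and $y/(k\ell)\to\infty$. Then
\[
 \frac{\oF_{k+1}(y+x)}{\oF_k(y)}\sim
 \frac{p-k}{k+1}\,\frac{\sqrt y}{\mu_k}\,e^{-x/2},
 \qquad \mu_k=\E\sqrt{\chi_k^2}.
\]
\end{lemma}

\begin{proof}
Let $M_j$ be the maximum of $j$ independent absolute standard normal variables,
and put $w_k(y,j)=\E\,m_k(M_j/\sqrt y)$. Specifying which coordinates are the
largest shows that the density of $\cV_k$ is
\[
 f_k(y)=\binom pkf_{\chi_k^2}(y)\,w_k(y,p-k).
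\]

Put $j=p-k-1$. Since $\Pp(M_j\le2\sqrt\ell)\to1$ and $m_k,m_{k+1}$ are
nonincreasing, restricting to this event changes $w_k(y,j)$ and
$w_{k+1}(y+x,j)$ by factors $1+o(1)$. On the event, $a=M_j/\sqrt y$ and
$a'=M_j/\sqrt{y+x}$ satisfy $a\sqrt k\to0$ and
$k^{3/2}(a-a')\le a\sqrt k\cdot kx/y\to0$. Lemma~\ref{lem:sphere} gives
$m_{k+1}(a')\sim m_k(a')\sim m_k(a)$. Hence $w_{k+1}(y+x,j)\sim w_k(y,j)$.

Next, $w_k(y,j)$ is the $j$th moment of $1-\Psi(y\min_i\omega_i^2)\in[0,1]$.
Jensen's inequality gives
\[
 w_k(y,j)^{1/j}\le w_k(y,j+1)/w_k(y,j)\le1.
\]
By \eqref{eq:hazard}, $w_k(y,j)\ge m_k(2\sqrt{\ell/y})/2\ge e^{-o(k)}/2$. Since
$j\ge p/2$, the left side tends to one.

The ratio $f_{\chi_{k+1}^2}(y+x)/f_{\chi_k^2}(y)$ equals
$(1+x/y)^{(k-1)/2}\sqrt y\,e^{-x/2}/\mu_k$, and $kx/y\to0$. This proves the
assertion for $f_{k+1}(y'+x)/f_k(y')$ with $y'$ in place of $y$, uniformly over
$y'\ge y$. To integrate over $y'$, it suffices that
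$\E(\sqrt{\cV_k}\mid\cV_k\ge y)\sim\sqrt y$. The function $\sqrt{\cV_k}$ is
$1$-Lipschitz in $(Z_j)$, and $\oF_k(y)\le1/2$ eventually. Thus (G2) gives
$\Pp(\sqrt{\cV_k}\ge\sqrt y+h\mid\cV_k\ge y)\le e^{-h^2/2}$, which is enough.
\end{proof}

\begin{lemma}\label{lem:scan}
Suppose that $y/(k\ell^2)\to\infty$ and $\log y=O(\ell)$. For arbitrary $k'$
and $y'$,
\[
 \oG_{k'}(y')\le\oG_k(y)\quad\Longrightarrow\quad
 \oF_{k'}(y')\le\{1+o(1)\}\oF_k(y).
\]
\end{lemma}

\begin{proof}
Work under the reference law. Let $\xi_r=U_1(r)$ and
$\oH(z)=\Pp(\max_{r\in\cJ}\xi_r\ge z)$. Define $a,a',b$ by
\[
 \oPhi(a)=\oF_k(y),\qquad\oPhi(a')=\oF_{k'}(y'),\qquad\oPhi(b)=\oH(a).
\]
We have $\oPhi(\sqrt y)\le\oF_k(y)\le p^k(ey/k)^{k/2}e^{-y/2}$ and
$\oPhi(a)\le\oH(a)\le n\oPhi(a)$. Consequently,
\begin{equation}\label{eq:ab}
 y-Ck\ell\le a^2\le y,\qquad a/\ell\to\infty,\qquad 0\le a-b\le C\ell/a.
\end{equation}

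We first show that $\oG_k(y)\le\{1+o(1)\}\oH(a)$. Put
\[
 \pi_r(z)=\Pp\bigl\{\xi_{r'}-\kappa(r,r')\xi_r\le(1-\kappa(r,r'))z\
 \forall r'\in\cJ\bigr\},\qquad\Pi=\sum_{r\in\cJ}\pi_r\le n.
\]
This is the probability that $r$ maximizes $\xi$, given $\xi_r=z$. As in
\citet{cck}, $\Pi$ is nondecreasing and $\oH(z)=\E\{\Pi(Z);Z\ge z\}$. Thus
$\Pi(z)\le\oH(z)/\oPhi(z)$.

Write $\|v\|_{(k)}=\cV_k(v^2)^{1/2}$. Given $U(r)$, choose a unit vector $v$
with $k$ nonzero entries such that $\langle v,U(r)\rangle=\|U(r)\|_{(k)}$. If
$r$ maximizes the scan, then $\langle v,U(r')\rangle\le\|U(r)\|_{(k)}$ for all
$r'$. The residuals $U(r')-\kappa(r,r')U(r)$ are independent of $U(r)$, and
their projections on $v$ have the law of the scalar residuals. The conditional
probability that $r$ is a maximizer is therefore at most
$\pi_r(\|U(r)\|_{(k)})$. Summing over $r$ gives, with $N=\|U(\tau)\|_{(k)}$,
\[
 \oG_k(y)\le\E\{\Pi(N);N\ge\sqrt y\}
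 \le\Pi(\sqrt y+1)\oPhi(a)+n\Pp(N\ge\sqrt y+1).
\]
Put $h=\sqrt y+1-a\le1+Ck\ell/\sqrt y$. Apply (G2) to $N$ and to $\max_r\xi_r$.
Since the normal hazard $\phi/\oPhi$ is $1$-Lipschitz,
\[
 \frac{\oG_k(y)}{\oH(a)}\le
 \frac{\oPhi(b+h)}{\oPhi(b)}\frac{\oPhi(a)}{\oPhi(a+h)}+ne^{-a}
 \le e^{h(a-b)}+ne^{-a}\longrightarrow1
\]
by \eqref{eq:ab}.

By (G3), $\oH(a')\le\oG_{k'}(y')$. The hypothesis therefore gives
$\oH(a')\le\{1+o(1)\}\oPhi(b)$. There is nothing to prove if $a'\ge a$.
Otherwise put $\eta=a-a'$. Then (G2) gives $\oH(a')\ge\oPhi(b-\eta)$, which
forces $\eta b\to0$. Since $a\sim b$, we get $\oPhi(a')\sim\oPhi(a)$.
\end{proof}

\subsection{Proofs of the main results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
We have $\oF_k\le\oG_k\le n\oF_k$, so the first assertions follow from
Lemma~\ref{lem:tail} and \eqref{eq:dual}. On $\cE$, $L_k\le(np)^C$, and hence
$|\log P_k+I_k(L_k)|\le C\ell$ for every $k$. This gives \eqref{eq:near} on
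$\cE$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fdp}]
By \eqref{eq:saddle} and $M\ge\Psi(\hu)$, we have
$\Psi(\hu)\le\hk/p\le M\le\hk/(p-\hk)$. Lemma~\ref{lem:family} then gives
\begin{equation}\label{eq:alpha}
 \hsig^{-2}\le\hal\le\min\bigl\{1,\hsig^{-1}(1-\hk/p)^{-1}\bigr\},\qquad
 \hsig^2\le\widehat e\le2\hsig^2.
\end{equation}
This proves the bounds on $\hal$.

Work on $\cE$, and let $S'=\{j:x_j(\htau)>\hu\}$. Evaluating the objective of
$\cL$ at $(\htau,\hth,\hu)$ gives
\[
 \hth\sum_{j\in\hS\triangle S'}|x_j(\htau)-\hu|\le\cL-\hI\le C\ell.
\]
Therefore, for $0<\eta\le1$,
\[
 N_{S^c}(\htau,\hu+\eta)-\frac{C\ell}{\hth\eta}\le\hV
 \le N_{S^c}(\htau,\hu-\eta)+\frac{C\ell}{\hth\eta}.
\]
Lemma~\ref{lem:family}(ii) at $\theta=0$ says that
$\Psi(u+\eta)\ge\Psi(u)\Psi(\eta)$. Hence
$\Psi(\hu\pm\eta)=\Psi(\hu)\{1+O(\sqrt\eta)\}$. With \eqref{eq:Eb}, this gives
\begin{equation}\label{eq:V}
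 |\hV-(1-s/p)\hal\hk|\le C\bigl\{\sqrt\eta\,\hal\hk+\ell/(\hth\eta)\bigr\}.
\end{equation}
If $\hth\le1/4$, then $\hI\le\hth\hk\widehat e\le4\hth\hk$. So
$\hth\hk\ge(\hk\wedge\hI)/4$ in every case. Divide \eqref{eq:V} by $\hk$ and
take $\eta=\{\ell/(\hk\wedge\hI)\}^{2/3}$. If this value exceeds one, the claim
is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
For $a\ge0$, put
\[
 g(a)=\beta+(\sqrt a-\sqrt\rho)_+^2,\qquad
 \varphi(a)=\min\{1-a,\ 1+a-2g(a)\}.
\]
The function $a-g(a)$ is strictly increasing. Its zero $a_0$ equals $\beta$ if
$\rho\ge\beta$, and $(\beta+\rho)^2/(4\rho)$ otherwise. The second term in
$\varphi$ is the smaller one for $a\le a_0$. That term increases strictly up to
$4\rho$ and then decreases strictly. Hence $\varphi$ has the unique maximizer
$\min(4\rho,a_0)=a_*$, and $a_*\le g(a_*)$. The maximum is $1+2\rho-2\beta$ if
$\rho\le\beta/3$ and $1-a_*$ otherwise. It is positive because
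$\rho>\rho_0(\beta)$.

For a lower bound on $\cL$, take $r=\tau$ and $u=2a_*\log p$, and put
$Y=(Z^2-u)_+$. Since $1-g(a_*)\ge\varphi(a_*)>0$, \eqref{eq:Eb} gives
\[
 \sum_{j\in S}(x_j(\tau)-u)_+\ge N_S(\tau,u+1)=p^{1-g(a_*)+o(1)}.
\]
By (G1) and Lemma~\ref{lem:family}(ii), for $\theta\le1/4$,
\begin{gather*}
 \sum_{j\notin S}(x_j(\tau)-u)_+
 \ge p\E Y-2p^{1-\beta-a_*}-O_{\Pp}(p^{(1-a_*)/2}),\\
 \Lambda(\theta,u)\le\theta\E Y+C\theta^2p^{-a_*}.
\end{gather*}
The two subtracted terms are smaller than $p^{1-g(a_*)}$ by a power of $p$,
because $g(a_*)<\beta+a_*$ and $\varphi(a_*)>0$. Take
$\theta=p^{a_*-g(a_*)-\epsilon}$ with $\epsilon>0$ arbitrarily small. Then
\eqref{eq:near} gives $\hI\ge p^{\varphi(a_*)-o_{\Pp}(1)}$.

For an upper bound, write $\hk=p^{1-\widehat a}$ with $\widehat a\in[0,1]$.
Since $\Psi(\hu)\le\hk/p$, we have $\hu\ge\{2\widehat a-o(1)\}\log p$. Let $m$
be the number of $j\in\hS\cap S$ with $x_j(\htau)>\hu$. As $c_r\le1$,
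\eqref{eq:Eb} gives $m\le\min\{\hk,\ p^{1-g(\widehat a)+o(1)}+C\ell\}$. Every
$x_j(r)$ is at most $C\ell$ on $\cE$, so Lemma~\ref{lem:basic} yields
\[
 \hI\le C\ell\hth m-c\hth^2\hk+C\ell\le C\ell^2m^2/\hk+C\ell
 \le p^{\varphi(\widehat a)+o(1)}+C\ell^4.
\]
Thus $\varphi(\widehat a)\ge\varphi(a_*)-o_{\Pp}(1)$, and $\widehat a\to a_*$
in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Eventually $D\ge st_*^2/2$. We have $\E B_r=\overline B(c_r)$, where
\[
 \overline B(v)=\sum_{j\in S}\E\{(Z+v|d_j|)^2-u_*\}_+.
\]
For $m\ge0$, $\E(Z+m;|Z+m|>t_*)\ge m\Pp(|Z+m|>t_*)$. Hence $\overline B$ is
nondecreasing on $[0,1]$, and $\overline B'\ge cD$ on $[1-1/t_*,1]$. It follows
that
\begin{equation}\label{eq:drift}
 \overline B(1)-\overline B(v)\ge cD\min(1-v,1/t_*).
\end{equation}
The gradient of $B_r$ with respect to $T(r)$ has norm at most
$2\{\sum_{j\in S}x_j(r)\}^{1/2}$, whose $L^\ell$ norm is at most $C\sqrt D$. By
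(G4) with $m=\ell$ and a union bound,
\begin{equation}\label{eq:conc}
 \max_r|B_r-\overline B(c_r)|=O_{\Pp}(\sqrt{D\ell})=o_{\Pp}(D/t_*).
\end{equation}
We may therefore work on $\cE\cap\{cD/t_*\le B\le2D\}$. There $B\ge cst_*$, and
\eqref{eq:test} and \eqref{eq:near} give $\hI\ge B/2-Cs>0$.

Let $S''=\{j\in S:x_j(\htau)>u_*\}$, and define
\[
 \Omega=B-\sum_{j\in\hS\cap S}\{x_j(\htau)-u_*\}
 =(B-B_{\htau})+\sum_{j\in(\hS\cap S)\triangle S''}|x_j(\htau)-u_*|.
\]
Since $1/2-\hth=1/(2\hsig^2)$, Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:master}
 \frac z2+\frac{\hth\Omega}s+c\hth^2q\le\hth(u_*-\hu)_++C,
 \qquad z=\frac B{s\hsig^2},\quad q=\frac{\hk}s.
\end{equation}

Suppose that $\hk>p/2$. Then \eqref{eq:master} gives
$\hth\le C(su_*/p+\sqrt{s/p})$, so $\hth u_*\to0$. Hence $\hsig\to1$ and
$z\le C$, which contradicts $B\ge cst_*$.

Thus $\hk\le p/2$, and \eqref{eq:alpha} gives $\Psi(\hu)\le2\hk/(p\hsig)$. If
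$\hu\le u_*$, then $\Psi(\hu)\ge ce^{-\hu/2}/t_*$. Using $D\le Ct_*B$, we obtain
\[
 e^{(u_*-\hu)/2}\le Ct_*q\sqrt{D/(s\hsig^2)}\le Ct_*^{3/2}q\sqrt z.
\]
Because $\hth\log(1/\hth)$ is bounded, the right side of \eqref{eq:master} is
at most $C\log t_*+\log_+(\hth^2q)+\log_+z$. The last two terms can be absorbed
on the left, so $z+\hth\Omega/s\le C\log t_*$. Consequently,
\[
 \hsig^2\ge ct_*/\log t_*\to\infty,\qquad\hal\to0,\qquad\Omega=o(st_*).
\]

Now \eqref{eq:V} with $\eta=1$ gives $\hV\le o(\hk)+C\ell$. Since
$\hk\le s+\hV$, it follows that $\hV=o(s)$. Also
$B_\tau-B_{\htau}\le\Omega=o(D/t_*)$, so \eqref{eq:drift} and \eqref{eq:conc}
give $(1-c_{\htau})t_*\to0$ in probability.

Fix $\eta>0$. A coordinate of $(\hS\cap S)\triangle S''$ with
$\bigl||T_j(\htau)|-t_*\bigr|\ge\eta$ contributes at least $\eta t_*$ to
$\Omega$. Therefore
\[
 N_S\{\htau,(t_*+\eta)^2\}-o(s)\le|\hS\cap S|
 \le N_S\{\htau,(t_*-\eta)^2\}+o(s).
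\]
If $(1-v)t_*\to0$, then
$\sup_{m\ge0}|\Pp(|Z+vm|>t_*\pm\eta)-\Phi(m-t_*)|\le\eta+o(1)$, as one sees by
treating $m\le2t_*$ and $m>2t_*$ separately. Apply \eqref{eq:Eb}, and let
$\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
By \eqref{eq:ustar}, $t_*=t_s+o(1)$ in (i) and $t_*=t_s+h+o(1)$ in (ii). In both
cases $u_*\sim2\log(p/s)$, so Theorem~\ref{thm:critical} applies. It gives
$\hk\ge cs$ with probability tending to one, and hence $\hV/\hk\to0$ in
probability. It also gives
$|S\setminus\hS|/s=s^{-1}\sum_{j\in S}\oPhi(|d_j|-t_*)+o_{\Pp}(1)$. Both
proportions are bounded, so we may take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Here $u_*\to\infty$ and $u_*\le C\ell$. Pathwise statements are made on $\cE$.

\emph{Step 1: rough bounds.} Put $Y_r=\sum_{j\in S}x_j(r)$ and $Y=\max_rY_r$.
Expanding the squares and using \eqref{eq:Ea} gives, uniformly in $r$,
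\[
 Y_r=c_r^2D+o(D),\qquad Y_\tau-Y_r\ge(1-c_r)D/2-Cs\ell.
\]
Since $B\ge Y-su_*$, \eqref{eq:test} and \eqref{eq:near} give
$\hI\ge Y/2-Cs\ell>0$. By Lemma~\ref{lem:basic},
\[
 (1/2-\hth)Y+\hth(Y-Y_{\htau})+c\hth^2\hk\le Cs\ell.
\]
Thus $\hth\to1/2$, and
\[
 \hk\le K:=\lceil Cs\ell\rceil,\qquad 1-c_{\htau}\le w:=Cs\ell/D.
\]
The hypotheses give $K=o(p)$, $K\ell=o(D)$, and $w\ell\to0$.

\emph{Step 2: unchanged coordinates near $\tau$.} For $j\notin S$, let $E_j$ be
the maximum of $|U_j(r)-c_rU_j(\tau)|$ over the splits with $1-c_r\le w$. It is
independent of $U_j(\tau)$. On each side of $\tau$, this residual is
distributed as $c_r$ times a Brownian motion at time $c_r^{-2}-1\le3w$. Hence
$\Pp(E_j>v\sqrt w)\le4e^{-v^2/6}$ for $v>0$. Define
\begin{align*}
 A^+(u)&=\{j\notin S:|U_j(\tau)|+E_j>\sqrt u\},\\
 A^-(u)&=\{j\notin S:(1-w)|U_j(\tau)|-E_j>\sqrt u\}.
\end{align*}
For $r\in\{\tau,\htau\}$, we have
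$A^-(u)\subseteq\{j\notin S:x_j(r)>u\}\subseteq A^+(u)$. The normal hazard at
$t$ is at most $t_++1$, and $w\ell\to0$. Conditioning on $E_j$ therefore gives
\begin{equation}\label{eq:window}
 \E|A^\pm(u)|\sim p\Psi(u)\qquad\text{uniformly for }0\le u\le C\ell.
\end{equation}

\emph{Step 3: comparison of orders.} Let $z_1\ge\cdots\ge z_p$ be the ordered
entries of $x(\htau)$, and put $y_k=z_1+\cdots+z_k$ and $q_k=\oF_k(y_k)$. The
first $s$ entries belong to $S$, and
\[
 z_s/\ell\to\infty,\qquad z_{s+1}\le C\ell,\qquad
 y_k\sim D\quad(s\le k\le K).
\]
In particular, $y_k/(k\ell^2)\to\infty$ uniformly for $k\le3s$. Since
$\oG_{\hk}(y_{\hk})=P_{\hk}\le P_k\le\oG_k(y_k)$, Lemma~\ref{lem:scan} gives
\begin{equation}\label{eq:opt}
 q_{\hk}\le\{1+o(1)\}q_k,\qquad k\le3s.
\end{equation}
For $k<s$ and a large constant $C'$, Lemma~\ref{lem:ratio} gives
$q_{k+1}\le\oF_{k+1}(y_k+C'\ell)\le q_k/2$. Thus \eqref{eq:opt} forces
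$\hk\ge s$, and so $S\subseteq\hS$. For $s\le k\le K$, the same lemma gives
\begin{equation}\label{eq:step}
 \frac{q_{k+1}}{q_k}\sim e^{(u_k-z_{k+1})/2},\qquad
 u_k=\log\frac{p^2D}{(k+1)^2\mu_k^2}.
\end{equation}
Here $u_k$ decreases in $k$, $\mu_k^2\asymp k$, and $\mu_k^2/k\to1$ as
$k\to\infty$.

\emph{Step 4: $\hk/s\to1$.} Fix $\epsilon\in(0,1)$ and put
$k_1=s+\lfloor\epsilon s\rfloor$. For $k\ge k_1$, we have
$k+1-s\ge\epsilon k/2$. Let $m=2^ik_1\le K$ with $i\ge0$. If $z_{k+1}>u_k-2$ for
some $k\in[m,2m)$, then $|A^+(u_{2m}-2)|\ge\epsilon m/2$. By \eqref{eq:window}
and Markov's inequality, this has probability at most
\[
 \frac{Cpe^{-u_{2m}/2}}{\epsilon m}\le\frac C\epsilon\sqrt{\frac mD}.
\]
The sum over $i$ is at most $C\epsilon^{-1}\sqrt{K/D}\to0$. Hence, with
probability tending to one, \eqref{eq:step} gives $q_{k+1}\ge2q_k$ for all
$k_1\le k\le K$. Then \eqref{eq:opt} with $k=k_1$ forces $\hk\le k_1$.

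\emph{Step 5: the threshold.} Note that $S\subseteq S_*$. Passing to
subsequences, we may assume that $s$ is bounded or tends to infinity. In the
first case, Step 4 gives $\Pp(\hS=S)\to1$. Also $\lambda_*\to0$, so
$\Pp(\hS=S_*)\to1$.

In the second case, $u_{\hk}$ and $u_{\hk-1}$ both equal $u_*+o_{\Pp}(1)$.
Apply \eqref{eq:opt} and \eqref{eq:step} to the neighbors of $\hk$. This gives
$z_{\hk+1}\le u_*+o_{\Pp}(1)$ and, if $\hk>s$, $z_{\hk}\ge u_*-o_{\Pp}(1)$. For
fixed $\eta>0$, both $\hS\setminus S$ and $S_*\setminus S$ therefore lie
between $A^-(u_*+\eta)$ and $A^+(u_*-\eta)$ with probability tending to one. By
\eqref{eq:window}, the difference of these two sets has expected size
$\lambda_*\{e^{\eta/2}-e^{-\eta/2}+o(1)\}$. Markov's inequality and
$\eta\downarrow0$ give $|\hS\triangle S_*|=o_{\Pp}(\lambda_*)$.

\emph{Step 6: limit laws.} We have shown that $\hk-s=N_*+o_{\Pp}(\lambda_*)$,
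where $N_*=|S_*\setminus S|$. The error is an integer, so it vanishes with
probability tending to one when $\lambda_*$ is bounded. Also
$\E N_*\sim\lambda_*$, and (G1) gives
$\operatorname{Var}N_*\le C_R\lambda_*$. Since
\[
 \lambda_*^2\sim\frac2\pi\,\frac{s^3/D}{2\log p-\log(s^3/D)},
\]
the convergence $s^3/(\pi D\log p)\to\lambda^2$ with $\lambda\in[0,\infty]$
implies $\lambda_*\to\lambda$.

If $\lambda=0$, then $\Pp(N_*=0)\to1$. If $\lambda=\infty$, Chebyshev's
inequality gives $N_*/\lambda_*\to1$ in probability. If $0<\lambda<\infty$, the
second-moment inequality gives
$\liminf\Pp(N_*\ge1)\ge\lambda/(\lambda+C_R)>0$. When moreover $R=I_p$, the
variable $N_*$ is binomial and converges to $\operatorname{Poisson}(\lambda)$.
Applying these three cases along subsequences proves the stated equivalence.
\end{proof}

\end{document}
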